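\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tT}{\widetilde{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rint}{rint}
\renewcommand{\epsilon}{\varepsilon}

\title[Sums of squares far above a Newton diagram]
{Notes on the height above a Newton diagram at which sums of squares can fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far above a Newton diagram a term can lie and still
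prevent a polynomial from being a sum of squares of power series, when the
principal part is interior to the cone of sums of squares. In $n$ variables
the critical Newton degree has the exact order $(n^2/\log n)^{1/3}$. On an
orthant it has the same order for the quadratic module, and it is
$n^{1/2+o(1)}$ for the preordering.
\end{abstract}

\maketitle

\section{Introduction}

Let $\R[[x]]=\R[[x_1,\dots,x_n]]$ with $n\geq2$, and let
$\Sigma=\sum\R[[x]]^2$ be the cone of finite sums of squares. For
$0\leq s\leq n$, the inequalities $x_1,\dots,x_s\geq0$ generate the quadratic
module and the preordering
\[
 \tM_s=\Sigma+x_1\Sigma+\dots+x_s\Sigma,\qquad
 \tT_s=\sum_{\delta\in\{0,1\}^s}x_1^{\delta_1}\cdots x_s^{\delta_s}\,\Sigma .
\]
Membership in such cones is the local condition for a polynomial optimization
problem to have an exact certificate of optimality; see \cite{Mar},
\cite{S2}. The second order optimality conditions guarantee it \cite{N}. In
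two variables every polynomial which is nonnegative near $0$ lies in $\Sigma$,
and this fails in three or more variables; see \cite{S1}, \cite{B}.

For degenerate minima, Sekiguchi \cite{Y} studied an analogue of Vasil'ev's
optimality condition \cite{V}. Let $f(0)=0$, and let $f_\Gamma$ be the part of
$f$ on its Newton diagram $\Gamma$. His main hypothesis is
\begin{equation}\tag{I}\label{I}
 f_\Gamma\in\rint\Bigl(\sum\R[x]^2_{\frac12\Gamma}\Bigr).
\end{equation}
The \emph{Newton degree} of a monomial is the largest $t$ such that its
exponent lies in $t$ times the Newton polyhedron. Under \eqref{I}, terms of
Newton degree greater than $1$ cannot destroy the local minimum at $0$. They
can, however, keep $f$ out of $\Sigma$. For this reason \cite{Y} also requires
their exponents to satisfy a regularity condition, and shows that it can be
dropped for terms of large ordinary degree when $\Gamma$ meets all coordinate
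axes.

We ask how large the Newton degree of an obstructing term can be. Let
$\theta_n$ be the infimum of the numbers $\theta\geq1$ with the following
property: a polynomial $f$ in $n$ variables lies in $\Sigma$ whenever it
satisfies \eqref{I} and all terms of $f-f_\Gamma$ have Newton degree greater
than $\theta$. The Brian\c{c}on--Skoda theorem \cite{BS} yields
$\theta_n\leq n/2+1$, which is the best bound we know how to draw from earlier
work. The criteria of \cite{Y} miss some terms of Newton degree close to $n/2$
(Example \ref{ex:chain}). We prove that
\[
 c\Bigl(\frac{n^2}{\log n}\Bigr)^{1/3}\leq\theta_n\leq
 C\Bigl(\frac{n^2}{\log n}\Bigr)^{1/3}
\]
for absolute constants $c,C>0$. The lower bound is in Section 3 and the upper
bound in Section 4. We do not optimize the constants, so the gain over the
linear bound is asymptotic.

The proof also gives the exact order of the least $k$ such that
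$\overline{I^k}\subset I^2$ for all integrally closed monomial ideals $I$ in
$n$ variables. The closest result we know is that of H\`a and Trung
\cite[Theorem 3.3]{HT}, who bound such exponents for squarefree ideals in terms
of the degrees of the generators.

In Section 5 we show that the threshold for $\tM_s$ has the order of
$\theta_n$ for every $s$, while the threshold for $\tT_s$ is
$\sqrt n+(n(n-s))^{1/3}$ up to a power of $\log n$. We do not determine this
last logarithmic factor.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\one=(1,\dots,1)$ and
$|\alpha|=\sum_i\alpha_i$. The canonical basis is $\{e_i\}$, and inequalities
between vectors are coordinatewise. A vector is \emph{even} if it lies in
$(2\Z)^n$. The maximal ideal of $\R[[x]]$ is $\m$. A power series with positive
constant term is a square.

The letter $V$ always denotes a nonempty finite subset of
$\Z_+^n\setminus\{0\}$. Put $P(V)=\conv V+\R_+^n$ and
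\[
 \nu_V(\alpha)=\max\Bigl\{\sum_{v\in V}\lambda_v \Bigm|
 \lambda_v\geq0,\ \sum_{v\in V}\lambda_vv\leq\alpha\Bigr\}
 \qquad(\alpha\in\Z_+^n).
\]
For $t>0$ we have $\nu_V(\alpha)\geq t$ if and only if $\alpha\in tP(V)$.
Apart from the signs, this linear program has $n$ constraints. Hence it has an
optimal solution with at most $n$ nonzero entries. We also note that
\begin{equation}\label{sep}
 y\notin P(V)\ \Longrightarrow\
 \omega\cdot y<\min_{v\in V}\omega\cdot v\quad
 \text{for some }\omega\in\R_{>0}^n .
\end{equation}
Indeed, a separating vector is nonnegative, and it can be perturbed.

Let $f\in\m$ be nonzero, with set of exponents $\supp f$. Its \emph{Newton
polyhedron} is $\Gamma_+=\conv(\supp f)+\R_+^n$. It equals $P(A)$, where $A$ is
its set of vertices. The compact faces of $\Gamma_+$ form the \emph{Newton
diagram} $\Gamma=\Gamma(f)$, and the \emph{Newton degree} is $d_\Gamma=\nu_A$.
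We put
\[
 f_\Gamma=\sum_{\alpha\in\Gamma\cap\Z^n}f_\alpha x^\alpha,\qquad
 p_\Gamma=\sum_{\alpha\in\Gamma\cap(2\Z)^n}x^\alpha,\qquad
 q_\Gamma=\sum_{a\in A}x^a .
\]
A compact face is exposed by a strictly positive vector, so the points of
$\Gamma$ are minimal in $\Gamma_+$ with respect to $\leq$. Thus $d_\Gamma=1$ on
$\Gamma$, and adding terms of Newton degree greater than $1$ changes neither
$\Gamma$ nor $f_\Gamma$. If the vertices are even, the definition of $\nu_A$
gives
\begin{equation}\label{growth}
 |x^\alpha|\leq q_\Gamma(x)^{d_\Gamma(\alpha)}\qquad(x\in[-1,1]^n).
\end{equation}

In \eqref{I}, $\R[x]_{\frac12\Gamma}$ is the space of polynomials supported in
$\frac12\Gamma$, and $\rint$ is the relative interior. The cone
$\sum\R[x]^2_{\frac12\Gamma}$ is a linear image of the cone of positive
semidefinite matrices, and $p_\Gamma$ is the image of the identity. Hence
$p_\Gamma$ lies in its relative interior, and \eqref{I} implies
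$f_\Gamma-\epsilon p_\Gamma\in\Sigma$ for some $\epsilon>0$; compare
\cite[Lemma 4.6]{Y}.

\section{Necessary condition}

Reznick \cite{R1} showed that the Newton polytope of a sum of squares restricts
the exponents of the summands. We use the following local form; see also
\cite[Theorem 3.2]{Y}.

\begin{lemma}\label{lem:half}
Let $0\neq f\in\m$ be a finite sum $\sum_tx^{\delta_t}h_t^2$, where
$\delta_t\in\{0,1\}^n$ and $h_t\in\R[[x]]$. Then $\delta_t+2\beta\in\Gamma_+$
for all $t$ and all $\beta\in\supp h_t$, and every vertex of $\Gamma_+$ has
this form.
\end{lemma}

\begin{proof}
Give the variables weights $\omega\in\R^n_{>0}$. The lowest weighted parts of
the summands are polynomials which are nonnegative on $\R_+^n$, so they cannot
cancel. Hence
$\omega\cdot(\delta_t+2\beta)\geq\min_{a\in A}\omega\cdot a$, and \eqref{sep}
gives the first assertion. A vertex lies in $\supp f$, so it equals
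$\delta_t+\beta+\beta'$ for some $t$ and $\beta,\beta'\in\supp h_t$. It is the
midpoint of $\delta_t+2\beta$ and $\delta_t+2\beta'$, and therefore
$\beta=\beta'$.
\end{proof}

The next theorem shows that this restriction still has an effect far above the
diagram.

\begin{thm}\label{thm:lower}
There is $c>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item Let $\sqrt n(\log n)^2\leq r\leq n$. There are a Newton diagram $\Gamma$
and $\alpha\in\Z_+^n$ with at most $r$ odd entries such that
\[
 d_\Gamma(\alpha)\geq c\Bigl(\frac{nr}{\log n}\Bigr)^{1/3},\qquad
 p_\Gamma-x^\alpha\notin\tM_n .
\]
In particular $p_\Gamma-x^\alpha\notin\Sigma$.
\item For $\alpha=(2,\dots,2)$ there is a Newton diagram $\Gamma$ such that
\[
 d_\Gamma(\alpha)\geq c\Bigl(\frac{n}{\log n}\Bigr)^{1/2},\qquad
 p_\Gamma-x^\alpha\notin\Sigma .
\]
\end{enumerate}
In both cases $\Gamma$ has even vertices and meets all coordinate axes.
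\end{thm}

For large $n$ these polynomials have the diagram $\Gamma$ and satisfy
\eqref{I}. By \eqref{growth} they have an isolated minimum at $0$. For the
proof we need a lemma which extends a diagram to the axes.

\begin{lemma}\label{lem:axes}
Given $V$ and a finite set $Y\subset\R_+^n$, there is a Newton diagram $\Gamma$
with even vertices, meeting all coordinate axes, such that
$d_\Gamma\geq\frac12\nu_V$ and, for $y\in Y$,
\[
 2y\in\Gamma_+\Longrightarrow y\in P(V),\qquad
 2y\in\Gamma\Longrightarrow y\in\conv V .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_+=2P(V\cup\{Ne_1,\dots,Ne_n\})$. It contains $2P(V)$, so
$d_\Gamma\geq\frac12\nu_V$. For each $y\in Y\setminus P(V)$ choose $\omega$ as
in \eqref{sep}. For large $N$ we have $N\omega_i>\omega\cdot y$ for all these
$y$ and all $i$, and then $2y\notin\Gamma_+$. If $y\in Y$ and $2y\in\Gamma$,
then $y$ is a minimal point of $P(V)$, so it lies in $\conv V$.
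\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(1) Put
\[
 m=\lfloor n/2\rfloor,\qquad b=\lfloor r/4\rfloor,\qquad
 k=\bigl\lceil(9m^2b^{-1}\log m)^{1/3}\bigr\rceil .
\]
Since $k^3=O(n^{3/2}/\log n)$, we have $k^2\leq m$ for large $n$.

We claim that there are $S_1,\dots,S_b\subset[m]$, each of size at most $2k$,
such that for any two $k$-element sets $F,F'\subset[m]$ some $S_i$ meets both.
Form each $S_i$ from $2k$ independent uniform draws from $[m]$. The first $k$
draws meet $F$ with probability $1-(1-k/m)^k\geq k^2/(2m)$, and the same holds
for the last $k$ draws and $F'$. So the probability that some pair $F,F'$ fails
is at most
\[
 m^{2k}\exp\bigl(-bk^4/(4m^2)\bigr)\leq m^{2k-9k/4}<1 .
\]
This proves the claim. Let $V=\{v_1,\dots,v_m\}$ and $\alpha$ be given by
\[
 v_j=2ke_j+\sum_{i:\,j\in S_i}(e_{m+i}+e_{m+b+i}),\qquad
 \alpha=2\sum_{j=1}^me_j+\sum_{i=1}^{2b}e_{m+i}.
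\]
Then $\sum_jv_j\leq2k\alpha$, so $\nu_V(\alpha)\geq m/(2k)$. Take $\Gamma$ from
Lemma \ref{lem:axes} with $Y=\{y\in\frac12\Z_+^n\mid y\leq\alpha\}$. We obtain
$d_\Gamma(\alpha)\geq m/(4k)$, which has the required order and exceeds $1$.

Suppose that $p_\Gamma-x^\alpha\in\tM_n$. The monomial $x^\alpha$ occurs in a
summand $x^\delta h^2$ with $|\delta|\leq1$. Thus
$\alpha=\delta+\beta+\beta'$ with $\beta,\beta'\in\supp h$. The points
$y=\beta+\delta/2$ and $y'=\beta'+\delta/2$ have sum $\alpha$, and they lie in
$P(V)$ by Lemmas \ref{lem:half} and \ref{lem:axes}. Choose convex combinations
with
\[
 y\geq\sum_j\lambda_jv_j,\qquad y'\geq\sum_j\lambda'_jv_j .
\]
Since $2k\lambda_j\leq y_j\leq2$, at least $k$ of the $\lambda_j$ are positive,
and likewise for the $\lambda_j'$. Hence some $S_i$ meets the supports of both
$\lambda$ and $\lambda'$. Then $y$ and $y'$ are both positive in the
coordinates $m+i$ and $m+b+i$. In at least one of these two coordinates
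$\delta$ vanishes, so that $y$ and $y'$ have positive integer entries there.
This is impossible, because the entry of $\alpha$ is $1$.

(2) Put $k=\lceil\sqrt{3n\log n}\,\rceil$, and let $n$ be so large that
$n\geq6k$. There are permutations $\pi_1,\dots,\pi_k$ of $[n]$ such that for
any two $k$-element sets $F,Z\subset[n]$ some $\pi_t(F)$ meets $Z$. Indeed, a
random permutation maps $F$ into the complement of $Z$ with probability at most
$(1-k/n)^k$, and $n^{2k}\exp(-k^3/n)<1$. Let $V$ consist of the vectors
\[
 v_j=4ke_j+\sum_{t=1}^ke_{\pi_t(j)}\qquad(j\in[n]).
\]
Then $|v_j|=5k$ and $\sum_jv_j=5k\one$. Take $\Gamma$ from Lemma
\ref{lem:axes} with $Y=\{\beta\in\Z_+^n\mid|\beta|\leq n\}$. We have
$d_\Gamma(\alpha)\geq n/(5k)>1$, which has the required order.

Let $z(\beta)$ be the number of zero entries of $\beta$, and put
\[
 X=\{\beta\in Y\mid z(\beta)<k\}.
\]
This set contains $\one$ and has two further properties.
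\begin{enumerate}
\item[(a)] If $\beta\in X$, then $2\beta\notin\Gamma$.
\item[(b)] If $\beta\in X$, $\beta'\in Y\cap P(V)$ and $\beta'\leq2\beta$,
then $\beta'\in X$.
\end{enumerate}
For (a), note that $|\beta|>n-k\geq5k$, so $\beta\notin\conv V$. For (b),
choose a convex combination $\sum_j\lambda_jv_j\leq\beta'$, and let $F$ be the
support of $\lambda$. Each $\pi_t(F)$ avoids the zero entries of $\beta'$. If
$z(\beta')\geq k$, it follows that $|F|<k$. Since
\[
 \sum_{j=1}^n\max\{\beta_j-1,0\}=|\beta|-n+z(\beta)<k,
\]
we reach the contradiction
\[
 4k\leq\sum_{j\in F}\beta'_j\leq2\sum_{j\in F}\beta_j<2(|F|+k)<4k .
\]

We finish with the extremal exponent argument known from the Motzkin form; see
\cite{R2}. Suppose that $p_\Gamma-x^\alpha=\sum_th_t^2$, and put
$E=\bigcup_t\supp h_t$. Let $\preceq$ be the graded lexicographic order, which
is a well-ordering of $\Z_+^n$. Assume that
\[
 \beta\in X,\qquad 2\beta=\beta'+\beta'',\qquad
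 \beta',\beta''\in E,\qquad\beta'\preceq\beta''.
\]
Then $\beta'\preceq\beta$, so $\beta'\in Y$. Lemmas \ref{lem:half} and
\ref{lem:axes} give $\beta'\in P(V)$, and (b) gives $\beta'\in X$.

Such a decomposition exists for $\beta=\one$, because $x^\alpha$ occurs in
$\sum_th_t^2$. Hence $E\cap X$ is nonempty. If $\beta$ is its least element,
then $\beta+\beta$ is the only decomposition of $2\beta$ in $E$. So the
coefficient of $x^{2\beta}$ in $p_\Gamma-x^\alpha$ is positive, which
contradicts (a).
\end{proof}

\section{Sufficient condition}

For comparison we first recall the corrected form of \cite[Theorem 4.12]{Y}.
We write its bisectional convex hull as in \cite[Proposition 4.9]{Y}.

\begin{thm}[Sekiguchi]\label{thm:Y}
Let $f\in\R[x]$ with $f(0)=0$ satisfy \eqref{I}. Assume the following for each
maximal face $\gamma$ of $\Gamma$. Every exponent of $f$ in
$(\gamma+\R_+^n)\setminus\gamma$ which is not even, or has a negative
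coefficient, is of the form
\[
 \sum_{k=1}^N2^{-k}\beta^k+2^{-N}\beta^{N+1},
\]
where each $\beta^k$ is even and is $\geq$ some even exponent of $f$ in
$\gamma$. Then $f\in\Sigma$.
\end{thm}

\begin{example}\label{ex:chain}
Let $a_1,\dots,a_n$ be large and pairwise coprime, with $n\geq3$ and
$a_n\geq a_1+\dots+a_{n-1}$. Consider
\[
 f=\sum_ix_i^{2a_i}-x^\alpha,\qquad\alpha=(a_1-1,\dots,a_n-1).
\]
The only lattice points of $\frac12\Gamma$ are the $a_ie_i$, so \eqref{I}
holds. Theorem \ref{thm:Y} would need $\alpha\geq\frac12\beta^1\geq a_ie_i$ for
some $i$, which is false. The degree criterion \cite[Corollary 4.22]{Y} does
not apply either, since $|\alpha|<\deg f_\Gamma$. Yet
$d_\Gamma(\alpha)=\frac12\sum_i(1-1/a_i)$ is as close to $n/2$ as we like.
\end{example}

For $\alpha\in\Z_+^n$, let $r(\alpha)$ be the number of entries equal to $1$,
and put
\[
 \tau(\alpha)=\min\Bigl\{\Bigl(\frac{n^2}{\log n}\Bigr)^{1/3},\
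 \sqrt n+\bigl(n\,r(\alpha)\bigr)^{1/3}\Bigr\}.
\]
Our sufficient condition is the following.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. If
$g\in\R[[x]]$ and $\nu_V(\alpha)\geq C\tau(\alpha)$ for all
$\alpha\in\supp g$, then
\[
 \epsilon\sum_{v\in V}x^{2v}+g\in\Sigma\qquad\text{for every }\epsilon>0 .
\]
\end{thm}

The proof has three steps. We turn the problem into one about midpoints, solve
that problem for the exponent $\one$, and reduce every other exponent to
$\one$.

\subsection{Bisections along binary trees}

The proof of Theorem \ref{thm:Y} completes squares along a chain of midpoints.
We allow arbitrary binary trees. The resulting sets are a one-sided variant of
Reznick's mediated sets \cite{R2}.

\begin{definition}
For $U\subset\Z_+^n$, let $B(U)$ be the smallest set $B\subset\Z_+^n$ which
contains $U$ and satisfies
\[
 \beta',\beta''\in B,\quad\beta\in\Z_+^n,\quad2\beta\geq\beta'+\beta''
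 \quad\Longrightarrow\quad\beta\in B .
\]
\end{definition}

Taking $\beta'=\beta''$ shows that $B(U)+\Z_+^n=B(U)$. By convexity,
$B(V)\subset P(V)$.

\begin{lemma}\label{lem:W}
Let $p=\sum_{v\in V}x^{2v}$ and
\[
 W=\{g\in\R[[x]]\mid Kp\pm g\in\Sigma\text{ for some }K>0\}.
\]
Then $W$ is an ideal which contains $x^\alpha$ for all $\alpha\in B(V)+B(V)$.
If $g\in\m W$, then $\epsilon p+g\in\Sigma$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
The set $W$ is closed under addition. Let $Kp\pm g\in\Sigma$, $h\in\R[[x]]$ and
$L>|h(0)|$. Then $L\pm h$ are squares, and the standard identity
\[
 2(KLp\pm hg)=(L+h)(Kp\pm g)+(L-h)(Kp\mp g)
\]
shows that $hg\in W$. If $h\in\m$, we may take $L$ arbitrarily small. This
gives the last assertion.

The set $D=\{\beta\mid x^{2\beta}\in W\}$ contains $V$. For
$\beta',\beta''\in D$ and large $K$,
\[
 Kp\pm2x^{\beta'+\beta''}
 =\bigl(Kp-x^{2\beta'}-x^{2\beta''}\bigr)
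 +\bigl(x^{\beta'}\pm x^{\beta''}\bigr)^2\in\Sigma .
\]
Thus $x^{\beta'+\beta''}\in W$, and so $\beta\in D$ whenever
$2\beta\geq\beta'+\beta''$. Hence $B(V)\subset D$, and the same identity covers
$B(V)+B(V)$.
\end{proof}

\begin{example}
Let $f=x^6+y^8+z^{10}+2x^2y^3z^4$ and $V=\{3e_1,4e_2,5e_3\}$. As in Example
\ref{ex:chain}, Theorem \ref{thm:Y} does not apply. However
\begin{gather*}
 (2,3,4)=(2,2,0)+(0,1,4),\qquad2(2,2,0)\geq3e_1+4e_2,\\
 2(0,1,4)=(0,2,3)+5e_3,\qquad2(0,2,3)\geq4e_2+5e_3,
\end{gather*}
so $(2,3,4)\in B(V)+B(V)$. The corresponding representation is
\begin{align*}
 f={}&(x^2y^2+yz^4)^2+\tfrac12(x^3-xy^4)^2+\tfrac12(z^5-y^2z^3)^2
 +\tfrac14(y^4-z^6)^2\\
 &+\tfrac12x^6+y^8\bigl(\tfrac34-\tfrac12x^2\bigr)
 +z^{10}\bigl(\tfrac12-\tfrac14z^2\bigr).
\end{align*}
\end{example}

We shall use balanced trees. Let $\ell$ be a power of $2$ and let
$a=(a_1,\dots,a_\ell)$ be a sequence in $\Z_+$. Define $T(a)=a_1$ if $\ell=1$,
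and otherwise
\[
 T(a)=\Bigl\lceil\frac{T(a')+T(a'')}2\Bigr\rceil,
\]
where $a',a''$ are the two halves of $a$. The \emph{blocks} of $a$ are $a$
itself and the pieces obtained by repeated halving. For a sequence of vectors
we apply $T$ in each coordinate. If the vectors lie in $U$, the result lies in
$B(U)$, and its support is the union of their supports.

Because of the rounding, $T(a)$ can be much larger than the mean of $a$. For
instance, a value $2$ is never reduced by a neighboring value $1$. The next
lemma gives two cases in which this loss is controlled.

\begin{lemma}\label{lem:T}
Let $k\geq1$, and let all entries of $a\in\Z_+^\ell$ be at most $k$.
\begin{enumerate}
\item If $m\geq1$ and $a$ has at most $m$ nonzero entries, then
$T(a)\leq\lceil2^{m-1}k/\ell\rceil$.
\item Suppose that whenever one half of a block of length $2^t$, $t\geq1$, has
an entry greater than $2^{t-1}$, the other half is zero. Then
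$T(a)\leq\lceil k/\ell\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$, the case $\ell=1$ being clear. If one half of $a$
is zero, both bounds follow from the bounds for the other half and from
$\lceil\lceil y\rceil/2\rceil=\lceil y/2\rceil$. If neither half is zero, we
use $T(a)\leq\max\{T(a'),T(a'')\}$. In (1), each half has length $\ell/2$ and
at most $m-1$ nonzero entries, which gives the bound. In (2), all entries are
at most $\ell/2$, so the induction hypothesis with $k=\ell/2$ gives
$T(a'),T(a'')\leq1$.
\end{proof}

\subsection{The squarefree exponent}

\begin{definition}
Let $k$ be a positive integer. A \emph{$k$-system} is a sequence
$u_1,\dots,u_n\in\Z_+^n$ with $u_1+\dots+u_n\leq k\one$. It \emph{splits over}
$R\subset[n]$ if $B(\{u_1,\dots,u_n\})$ contains vectors $w,w'\in\{0,1\}^n$
with $w_iw_i'=0$ for all $i\in R$.
\end{definition}

We write $u_{ji}$ for the $i$-th entry of $u_j$. In a $k$-system all entries
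are at most $k$, and for each $i$ at most $k$ of the $u_{ji}$ are nonzero.

We need the Lov\'asz local lemma in the following form. Consider finitely many
events, each determined by some of a family of independent random variables.
Suppose that for each event, the events sharing a variable with it (itself
included) have probabilities of sum at most $1/4$. Then with positive
probability none of them occurs. This is \cite[Lemma 5.1.1]{AS} with each
weight equal to twice the probability of the event.

\begin{lemma}\label{lem:A}
If $64k^2\leq n$ and $32|R|k^3\leq n^2$, then every $k$-system splits over $R$.
\end{lemma}

\begin{proof}
Let $\ell=2^h$ satisfy $k\leq\ell<2k$. Fill $2\ell$ positions with vectors
$u_j$, choosing the indices $j\in[n]$ independently and uniformly. Two distinct
positions have \emph{height} $t$ if the smallest block containing both has
length $2^t$. For $1\leq t\leq h+1$, each position has $2^{t-1}$ partners of
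height $t$.

A pair of height $t\leq h$ is \emph{bad} if in some coordinate one of its two
vectors exceeds $2^{t-1}$ and the other is nonzero. A pair of height $h+1$ is
\emph{bad} if both vectors are nonzero in some coordinate belonging to $R$. Let
$p_t$ be the probability that a given pair of height $t$ is bad, and put
$N_{it}=\#\{j\mid u_{ji}>2^{t-1}\}$. Then
\[
 p_t\leq\frac{2k}{n^2}\sum_{i=1}^nN_{it}\quad(t\leq h),\qquad
 p_{h+1}\leq\frac{|R|k^2}{n^2}.
\]
The powers of $2$ smaller than $u_{ji}$ have sum at most $2u_{ji}$. Hence
$\sum_t2^{t-1}N_{it}\leq2k$ for each $i$, and
\[
 \sum_{t=1}^{h+1}2^{t-1}p_t\leq\frac{4k^2}{n}+\frac{2|R|k^3}{n^2}\leq\frac18 .
\]
Each event involves two positions, so the local lemma gives a choice without
bad pairs.

Let $w$ and $w'$ be the values of $T$ on the first and the last $\ell$ vectors.
Lemma \ref{lem:T}(2) applies in each coordinate and gives $w,w'\leq\one$. Since
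no pair of height $h+1$ is bad, $w_iw'_i=0$ for $i\in R$.
\end{proof}

For $R=[n]$ we gain a logarithm by the counting argument of
K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

\begin{lemma}\label{lem:B}
If $n$ is large enough and $400k^3\leq n\log n$, then every $k$-system splits
over $[n]$.
\end{lemma}

\begin{proof}
Let $\ell$ be the power of $2$ with $4k\leq\ell<8k$. Call
$\sigma=(j_1,\dots,j_\ell)\in[n]^\ell$ \emph{thin} if in each coordinate at
most three of $u_{j_1},\dots,u_{j_\ell}$ are nonzero, counted with repetition.
For thin $\sigma$, Lemma \ref{lem:T}(1) gives
$T(u_{j_1},\dots,u_{j_\ell})\leq\one$.

Let $G\subset[n]$ with $|G|\geq n^{19/20}$. A uniform random element of
$G^\ell$ fails to be thin with probability at most
\begin{equation}\label{thin}
 n\binom{\ell}{4}\Bigl(\frac{k}{|G|}\Bigr)^4
 =O\bigl(n^{-2/15}(\log n)^{8/3}\bigr),
\end{equation}
which is at most $n^{-1/10}$ for large $n$.

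Let $G(\sigma)$ be the set of $j$ such that the support of $u_j$ is disjoint
from those of $u_{j_1},\dots,u_{j_\ell}$. Let $\rho_j$ be the proportion of
indices $j'\in[n]$ for which the supports of $u_j$ and $u_{j'}$ meet. There are
at most $nk^2$ such ordered pairs $(j,j')$, so the mean of the $\rho_j$ is at
most $k^2/n\leq1/2$. For uniform $\sigma\in[n]^\ell$, convexity gives
\[
 \mathbb E\,|G(\sigma)|=\sum_j(1-\rho_j)^\ell
 \geq n\Bigl(1-\frac{k^2}n\Bigr)^\ell
 \geq n\exp\Bigl(-\frac{16k^3}{n}\Bigr)\geq n^{24/25}.
\]
By \eqref{thin}, the sequences which are not thin contribute at most $n^{9/10}$
to this expectation. So for large $n$ there is a thin $\sigma$ with
\[
 |G(\sigma)|\geq n^{24/25}-n^{9/10}\geq n^{19/20}.
\]
By \eqref{thin} again, there is a thin $\sigma'\in G(\sigma)^\ell$. The values
of $T$ on the vectors indexed by $\sigma$ and by $\sigma'$ lie in $\{0,1\}^n$
and have disjoint supports.
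\end{proof}

\subsection{General exponents}

An affine change of exponents reduces the general case to $k$-systems.

\begin{lemma}\label{lem:red}
Let $\alpha\in\Z_+^n$ and $R=\{i\mid\alpha_i=1\}$. If every $k$-system splits
over $R$ and $\nu_V(\alpha)\geq10n/k$, then $\alpha\in B(V)+B(V)$.
\end{lemma}

\begin{proof}
Take an optimal $\lambda$ for $\nu_V(\alpha)$ with at most $n$ nonzero entries.
Then $\sum_v\lfloor k\lambda_v/5\rfloor\geq2n-n=n$. Using each $v$ at most
$\lfloor k\lambda_v/5\rfloor$ times, we obtain $v_1,\dots,v_n\in V$ with
\[
 v_1+\dots+v_n\leq\frac k5\,\alpha .
\]
If $\alpha_i>0$, put
\[
 c_i=\lceil\alpha_i/5\rceil,\qquad u_{ji}=\lfloor v_{ji}/c_i\rfloor,\qquad
 \Phi(w)_i=c_iw_i+c_i-1 .
\]
If $\alpha_i=0$, then all $v_{ji}$ vanish, and we put $u_{ji}=\Phi(w)_i=0$. The
vectors $u_1,\dots,u_n$ form a $k$-system.

The map $\Phi:\Z_+^n\to\Z_+^n$ is affine and order preserving, and
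$\Phi(u_j)\geq v_j$. Hence $\Phi^{-1}(B(V))$ contains the $u_j$ and is closed
under the rule defining $B$. Therefore $\Phi$ maps $B(\{u_1,\dots,u_n\})$ into
$B(V)$.

Let $w,w'$ be given by a splitting over $R$, and consider the $i$-th entry of
$\Phi(w)+\Phi(w')$. It is $0$ if $\alpha_i=0$, and it is $w_i+w_i'\leq1$ if
$\alpha_i=1$. If $\alpha_i\geq2$, it is at most
$4c_i-2\leq\max\{2,5c_i-4\}\leq\alpha_i$. Thus $\alpha\geq\Phi(w)+\Phi(w')$,
and so $\alpha\in B(V)+B(V)$.
\end{proof}

\begin{prop}\label{prop:split}
There is an absolute constant $C_0$ such that
$\nu_V(\alpha)\geq C_0\tau(\alpha)$ implies $\alpha\in B(V)+B(V)$.
\end{prop}

\begin{proof}
Let $r=r(\alpha)$. For large $n$, Lemmas \ref{lem:A} and \ref{lem:B} allow us
to use either of the positive integers
\[
 k=\Bigl\lfloor\min\Bigl\{\frac{\sqrt n}{8},
 \Bigl(\frac{n^2}{32r}\Bigr)^{1/3}\Bigr\}\Bigr\rfloor,\qquad
 k=\Bigl\lfloor\Bigl(\frac{n\log n}{400}\Bigr)^{1/3}\Bigr\rfloor
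\]
in Lemma \ref{lem:red}. Here the term containing $r$ is omitted if $r=0$. For
the larger of the two, $10n/k=O(\tau(\alpha))$.

For the finitely many remaining $n$, enlarge $C_0$ so that the hypothesis
forces $\nu_V(\alpha)\geq n+1$. An optimal $\lambda$ with at most $n$ nonzero
entries then satisfies $\sum_v\lfloor\lambda_v\rfloor>1$. Hence
$\alpha\geq v+v'$ for some $v,v'\in V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $C=2C_0+1$. Let $\alpha\in\supp g$. Since $\nu_V(\alpha)>0$, there is $i$
with $\alpha_i>0$. We have
\[
 \nu_V(\alpha-e_i)\geq\nu_V(\alpha)-1 .
\]
To see this, take an optimal $\lambda$ and consider the weights of the vectors
with positive $i$-th entry. Decrease them by a total of $1$, or set them to
zero if their sum is less than $1$. The result is feasible for $\alpha-e_i$.

Since $r(\alpha-e_i)\leq r(\alpha)+1$, we have
$\tau(\alpha-e_i)\leq2\tau(\alpha)$. As $\tau(\alpha)\geq1$, it follows that
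$\nu_V(\alpha-e_i)\geq C_0\tau(\alpha-e_i)$. Proposition \ref{prop:split} and
Lemma \ref{lem:W} give $x^\alpha\in\m W$. By Dickson's lemma, $g$ lies in the
ideal generated by finitely many of its monomials. Hence $g\in\m W$, and Lemma
\ref{lem:W} completes the proof.
\end{proof}

\subsection{The order of the threshold}

From now on $C$ is the constant of Theorem \ref{thm:upper}.

\begin{cor}\label{cor:sos}
Let $0\neq f\in\Sigma\cap\m$ and $\Gamma=\Gamma(f)$, and suppose that
$f-\epsilon q_\Gamma\in\Sigma$ for some $\epsilon>0$. If
$d_\Gamma(\alpha)\geq C\tau(\alpha)$ for all $\alpha\in\supp g$, then
$f+g\in\Sigma$.
\end{cor}

\begin{proof}
The vertices are even by Lemma \ref{lem:half}. For $V=\frac12A$ we have
$\sum_vx^{2v}=q_\Gamma$ and $\nu_V=2d_\Gamma$. Thus Theorem \ref{thm:upper}
gives $\epsilon q_\Gamma+g\in\Sigma$.
\end{proof}

\begin{thm}\label{thm:main}
There is $c>0$ such that for all $n\geq2$,
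\[
 c\Bigl(\frac{n^2}{\log n}\Bigr)^{1/3}\leq\theta_n\leq
 C\Bigl(\frac{n^2}{\log n}\Bigr)^{1/3}.
\]
\end{thm}

\begin{proof}
Under \eqref{I} the vertices are even, so $p_\Gamma-q_\Gamma\in\Sigma$ and
$f_\Gamma-\epsilon q_\Gamma\in\Sigma$ for some $\epsilon>0$. Corollary
\ref{cor:sos}, applied to $f_\Gamma$ and $g=f-f_\Gamma$, gives the upper bound.
The lower bound follows from Theorem \ref{thm:lower}(1) with $r=n$ when $n$ is
large. For the other $n$ we use $\theta_n\geq1$ and decrease $c$.
\end{proof}

The next example shows that \eqref{I} cannot be replaced by the assumption that
$f_\Gamma$ is a positive definite sum of squares. Under that assumption the
threshold is at least linear in $n$.

\begin{example}
For large odd $m$, consider the positive definite quartic form
\[
 f=\sum_{i=1}^m(x_i^2-x_0x_i)^2
 +x_0^2\Bigl(x_1+\dots+x_m-\frac m2x_0\Bigr)^2 .
\]
Grigoriev \cite{G} constructed a linear functional $L$ on $\R[y_1,\dots,y_m]$
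with $L(1)=1$ and $L(h^2)\geq0$ for $\deg h<m/2$, which vanishes on the ideal
generated by the $y_i^2-y_i$ and on $(\sum_iy_i-m/2)^2$. Let $4<2N<m/2$, and
suppose that $f-x_0^{2N}=\sum_jh_j^2$ with power series $h_j$. Let $\bar h_j$
be the truncation of $h_j$ at degree $2N$. Applying $L$ in the variables $y$,
we obtain for real $t$
\[
 0\leq\sum_jL\bigl(\bar h_j(t,ty_1,\dots,ty_m)^2\bigr)=-t^{2N}+O(t^{2N+1}).
\]
This fails for small $t>0$. Thus $f-x_0^{2N}\notin\Sigma$, although the Newton
degree $N/2$ of $x_0^{2N}$ can be $m/8-O(1)$.
\end{example}

For a monomial ideal $I$ in $n$ variables, the Brian\c{c}on--Skoda theorem gives
$\overline{I^{n+1}}\subset I^2$, where the bar denotes integral closure; see
\cite{HT}. For integrally closed ideals our results give a smaller exponent.

\begin{cor}
The least $k$ such that $\overline{I^k}\subset I^2$ for all integrally closed
monomial ideals $I$ in $n$ variables over a field lies between two positive
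constant multiples of $(n^2/\log n)^{1/3}$.
\end{cor}

\begin{proof}
Let $I$ be generated by the $x^v$, $v\in V$. The ideal $\overline{I^k}$ is
spanned by the $x^\alpha$ with $\nu_V(\alpha)\geq k$
\cite[Proposition 1.1]{HT}. If $I=\overline I$, then $x^\beta\in I$ for all
$\beta\in B(V)\subset P(V)$. So Proposition \ref{prop:split} gives the upper
bound.

For the lower bound take $V$ and $\alpha$ from the proof of Theorem
\ref{thm:lower}(1) with $r=n$, and let $I$ be spanned by the monomials with
exponents in $P(V)$. That proof bounds $\nu_V(\alpha)$ from below and shows
that $\alpha$ is not a sum of two lattice points of $P(V)$. Hence
$x^\alpha\notin I^2$.
\end{proof}

\section{Constrained case}

Consider a minimizer of a polynomial optimization problem at which the
gradients of the active constraints are linearly independent. By the formal
inverse function theorem we may eliminate the equality constraints and take the
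active inequalities to be $x_1,\dots,x_s\geq0$. The inactive constraints become
squares in $\R[[x]]$. Thus the local quadratic module is $\tM_s$ and the local
preordering is $\tT_s$, where $n$ is the dimension of the manifold defined by
the equality constraints. Newton diagrams are taken in these coordinates.

\begin{thm}\label{thm:con}
Let $Q$ be $\tM_s$ or $\tT_s$. Let $0\neq f\in Q\cap\m$ and
$\Gamma=\Gamma(f)$, and suppose that $f-\epsilon q_\Gamma\in Q$ for some
$\epsilon>0$. Then $f+g\in Q$ whenever every $\alpha\in\supp g$ satisfies
\begin{enumerate}
\item $d_\Gamma(\alpha)\geq C(n^2/\log n)^{1/3}$, in the case $Q=\tM_s$;
\item $d_\Gamma(\alpha)\geq C\bigl(\sqrt n+(n(n-s))^{1/3}\bigr)$, in the case
$Q=\tT_s$.
\end{enumerate}
For every $s$, the bound in $(1)$ is optimal up to a constant factor, and the
bound in $(2)$ is optimal up to a factor $O((\log n)^{7/6})$. For $s=n$ the
latter factor is $O(\sqrt{\log n})$.
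\end{thm}

\begin{proof}
(1) By Lemma \ref{lem:half}, $x^a\in\tM_s$ for every vertex $a\in A$. Since
$1-x^a$ is a square, $x^a-x^{2a}\in\tM_s$ as well. Now
\[
 f+g=(f-\epsilon q_\Gamma)+\epsilon\sum_{a\in A}(x^a-x^{2a})
 +\Bigl(\epsilon\sum_{a\in A}x^{2a}+g\Bigr),
\]
and the last term lies in $\Sigma$ by Theorem \ref{thm:upper} with $V=A$. For
optimality take $f=p_\Gamma$ and $g=-x^\alpha$ from Theorem
\ref{thm:lower}(1) with $r=n$, and note that
$\Sigma\subset\tM_s\subset\tM_n$.

(2) For $F\in\R[[x]]$ put $F^*=F(x_1^2,\dots,x_s^2,x_{s+1},\dots,x_n)$. We
use the well-known equivalence
\begin{equation}\label{star}
 F\in\tT_s\iff F^*\in\Sigma .
\end{equation}
The implication from left to right is clear. Conversely, let $F^*=\sum_th_t^2$
and write $h_t=\sum_{\delta\in\{0,1\}^s}x^\delta h_{t\delta}^*$. Taking the
part which is even in each of $x_1,\dots,x_s$ gives
$F=\sum_{t,\delta}x^\delta h_{t\delta}^2$.

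The substitution acts on exponents by a positive diagonal matrix. So it
preserves Newton degrees, and $q_\Gamma^*=q_{\Gamma(f^*)}$. Each exponent of
$g^*$ has at most $n-s$ entries equal to $1$. Corollary \ref{cor:sos} gives
$f^*+g^*\in\Sigma$, and hence $f+g\in\tT_s$.

For optimality put $r=n-s$. The polynomial $p_\Gamma-x^\alpha$ of Theorem
\ref{thm:lower}(2) is even in all variables. If $r\geq\sqrt n(\log n)^2$, the
one of Theorem \ref{thm:lower}(1) is even in $x_1,\dots,x_s$ after
renumbering. In either case define $f$ and $g$ by $f^*=p_\Gamma$ and
$g^*=-x^\alpha$. By \eqref{star}, $f$ satisfies the assumptions with
$\epsilon=1$, while $f+g\notin\tT_s$.

If $r\geq\sqrt n(\log n)^2$, the example from Theorem \ref{thm:lower}(1) is
within a factor $O((\log n)^{1/3})$ of the bound in (2). Otherwise that bound
is $O(\sqrt n(\log n)^{2/3})$, and it is $C\sqrt n$ for $r=0$. The example from
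Theorem \ref{thm:lower}(2) has Newton degree at least $c\sqrt{n/\log n}$, which
gives the stated factors.
\end{proof}

\end{document}
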